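# Dimension Thresholds for the Universality of Time-Homogeneous Neural SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a stochastic differential equation (SDE) to discretely observed trajectories is a basic task in machine learning. The simplest model has fixed additive noise and a neural drift that sees only the current state. Existing universality theorems add a time input or latent variables, or assume that the target is already a diffusion. They leave open which data this model can reproduce.

We show that the answer is governed by sharp thresholds in the dimension $d$. (i) In Wasserstein distance, the model approximates every finite time series, Markov or not, if and only if $d\ge2$. (ii) In total variation, it approximates the transitions of every continuous-time Markov process with densities, jumps included, if and only if $d\ge3$. The obstruction in the plane is the non-planarity of a graph. (iii) In no dimension does it approximate every transition density in total variation, whereas a time input achieves this exactly when $d\ge2$. As a consequence, in dimension three or more, no test based on a fixed sampling interval can tell a jump process with densities from the class of time-homogeneous diffusions.

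**Contents.** 1 Introduction · 2 Preliminaries · 3 Main results · 4 Conclusions and future work

## 1 Introduction

Neural SDEs serve as simulators of physical systems, as generative models for time series, and as conditional samplers. In their simplest form,

$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^d, \tag{1}$$

the noise level $\sigma>0$ is fixed, and a network $b$ is fitted to trajectories observed at times $0,\Delta,\dots,n\Delta$. The drift has no clock, no memory of the starting point and no latent coordinates.

Which data can such a model reproduce? On the line, continuous paths cannot overtake each other without meeting, and this constrains the transition density. Aït-Sahalia (2002) turned the constraint into a criterion for deciding from discrete data whether the underlying process is a diffusion. To our knowledge, it was not known which constraints survive in higher dimensions, where there is no order to preserve.

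We answer this question for the two usual kinds of training objective, transport distances and likelihood-type distances. In Wasserstein distance, no constraint survives once $d\ge2$. In total variation and for $d\ge3$, the model is exactly as expressive as the class of all continuous-time Markov processes with densities. That class is not universal, and in the plane the model is strictly weaker than it.

Section 2 sets up the problem and builds the transport device used in our constructions. Section 3 proves the approximation theorems and the matching obstructions, and derives their consequences for testing. Section 4 discusses limitations.

### 1.1 Related work

Tzen and Raginsky (2019) approximate a terminal law using a time-dependent neural drift started at one point. Kidger et al. (2021) generate time series by giving the SDE a hidden state. Kwossek et al. (2025) prove universality within the class of SDE solutions, while Kratsios et al. (2026) show that Markovian schemes are not representative of general predictable processes. De Bortoli et al. (2023) show that bridge matching generally fails to preserve a coupling, and repair this by giving the starting point to the drift. Our results show that this extra input is not needed for expressivity when $d\ge2$. For deterministic maps and time-dependent flows, $L^p$ universality is due to Li et al. (2023); see also Ruiz-Balet and Zuazua (2023).

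The closest precedent for our total variation results is in homogenization. Mosco (1994) and Camar-Eddine and Seppecher (2002) obtain non-local Dirichlet forms as limits of three-dimensional media with highly conducting fibres. Briane and Casado-Díaz (2007) rule out such effects for two-dimensional conduction problems. We borrow the idea of thin fibres from this literature. Those results concern reversible dynamics, variable conductivities and convergence of forms. Here the noise is fixed, the targets may be irreversible, and the transition kernels must converge in total variation.

The scalar constraint goes back to Karlin and McGregor (1959). Our obstructions are related to the embedding problem for Markov chains (Kingman, 1962), and adapt an oscillation argument of Blackwell and Freedman (1968).

## 2 Preliminaries

### 2.1 The model and the error metrics

Rescaling space and time, we take $\sigma=\Delta=1$. Unless stated otherwise, a *drift* is a globally Lipschitz map, and a *network* is a ReLU network with one hidden layer. Our positive results use networks, and our negative results cover all drifts. Inside the proofs we also use bounded Borel drifts, for which (1) has a unique strong Markov solution (Veretennikov, 1981).

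We write $P^b_t(x,\cdot)$ for the transition kernel and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. For $t>0$, the kernel has a density and $x\mapsto P^b_t(x,A)$ is continuous. If $\mu$ has a density, Girsanov's theorem and the continuity of translations in $L^1$ give $\|\mu P_t^b-\mu\|\to0$ as $t\to0$. Hence $t\mapsto\mu P^b_t$ is continuous in total variation on $[0,\infty)$.

Given an initial law $\mu$, the total variation error between two kernels is

$$\mathsf T_\mu(K,K')=\int\|K(x,\cdot)-K'(x,\cdot)\|\,\mu(dx).$$

It equals the distance between the two joint laws of $(X_0,X_1)$. By coupling one step at a time, the two laws of $(X_0,\dots,X_k)$ differ by at most

$$\sum_{l<k}\mathsf T_{\mu K^l}(K,K'). \tag{2}$$

Let $\mathsf W$ be the Wasserstein distance on $(\mathbb R^d)^n$ for the cost $1\wedge\max_k|y_k-y'_k|$. For a kernel $\Pi$ from $\mathbb R^d$ to $(\mathbb R^d)^n$, put

$$\mathsf W_\mu(b,\Pi)=\int\mathsf W\big(\mathrm{Law}(X_1,\dots,X_n\mid X_0=x),\,\Pi(x,\cdot)\big)\,\mu(dx).$$

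### 2.2 Two reductions

**Lemma 2.1 (Borel drifts suffice).** Let $b$ be a bounded Borel drift, possibly time-dependent, and fix an initial law and a finite horizon. The law of the path is a total variation limit of the laws obtained from bounded networks. These networks take time as an input only if $b$ does.

*Proof.* Let $\mathfrak o$ be the occupation measure of the process, taken in space-time if $b$ depends on time. Networks with a bounded non-constant activation are dense in $L^2$ of any finite measure (Hornik, 1991), and a difference of two ReLUs is such an activation. By Girsanov's theorem, replacing $b$ by $\tilde b$ costs $\frac12\|b-\tilde b\|^2_{L^2(\mathfrak o)}$ in relative entropy. Pinsker's inequality concludes. ∎

*Cells* are finitely many disjoint closed balls $B_i$, with centres $z_i$, radii $r_i$ and uniform laws $U_i$. A stochastic matrix $R$ defines the *cell kernel* that equals $\sum_jR_{ij}U_j$ on $B_i$, and $U_1$ outside the cells.

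**Lemma 2.2 (Cell kernels suffice).** Suppose that $\rho$ and every $K(x,\cdot)$ have densities. For all $\varepsilon,r>0$ there is a cell kernel $K'$ with radii at most $r$ such that $\rho(\bigcup_iB_i)\ge1-\varepsilon$ and $\mathsf T_\rho(K,K')\le\varepsilon$.

*Proof.* The measurable map $x\mapsto K(x,\cdot)\in L^1(\mathbb R^d)$ is an $L^1(\rho)$ limit of maps that are constant on the cubes of a finite dyadic grid, and whose values are histograms on that grid. By Vitali's covering theorem, finitely many small disjoint balls fill all but an arbitrarily small fraction of each cube. Restrict the histograms to these balls and renormalize. This changes them arbitrarily little, and the uncovered set has small mass because $\rho$ has a density. ∎

### 2.3 Doors and wires

Let $d\ge2$, and let the cells carry a bounded Borel drift $\beta$. We now build a drift that catches the process as it leaves a cell and carries it along a prescribed curve.

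*Doors* are finitely many disjoint closed spherical caps on the boundaries of the cells. We take their angular radii below $\pi/8$, and their diameters below a tenth of the smallest gap between cells.

Consider a door with centre $c$ and outer normal $\mathbf n$, on a cell of radius $r$. Write $x=c+s\mathbf n+u$ with $u\perp\mathbf n$. The door is $\{s=\varphi(u),\ |u|\le a\}$, where $\varphi(u)=\sqrt{r^2-|u|^2}-r$. Choose $a^+$ slightly larger than $a$, so that the enlarged caps remain disjoint. The *funnel* of the door is

$$F=\{|u|\le a^+,\ \varphi(u)-h\le s\le3h\}.$$

For $h=0$, it lies in the cone over the enlarged cap with apex at the centre of the cell. So for small $h>0$ the funnels are disjoint, and each meets only its own cell.

A *wire* is a smooth simple unit-speed arc $\gamma:[0,\ell]\to\mathbb R^d$ such that $\gamma(s)=c+s\mathbf n$ for $s\le4h$ and $\gamma((3h,\ell])$ misses all funnels. Each door has one wire, with a marked length $\ell'\in(4h,\ell)$, and different wires are disjoint. The *tube* of a wire is

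$$\{\gamma(s)+u:\ 3h<s\le\ell,\ u\perp\gamma'(s),\ |u|<w\}.$$

Every sufficiently small width $w$ is *admissible*, in the following sense. The tubes miss each other and the funnels. The coordinates $s(x),u(x)$ smoothly extend those of the funnel, have bounded derivatives, and satisfy

$$\tfrac12\le|\nabla s|\le2,\qquad\nabla s\cdot u=0,\qquad\nabla|u|^2=2u.$$

On each tube, and on the part $\{s\ge\varphi(u)\}$ of each funnel, define

$$b=\Big(V-\tfrac12\operatorname{tr}\nabla^2s\Big)\frac{\nabla s}{|\nabla s|^2}-\lambda u\,\mathbf 1\{h\le s\le\ell'\}. \tag{3}$$

Set $b=\beta$ on the rest of the cells and $b=0$ elsewhere. This drift is bounded. The first term in (3) gives $s(X_t)$ drift exactly $V$, and the second pulls the process towards the wire.

**Lemma 2.3 (Transport along a wire).** Fix the cells, $\beta$, the doors, the funnels, $T\ge1$ and $\varepsilon\in(0,1)$. There is $V_0$ with the following property. Let $V\ge V_0$, let the wires have length at most $VT$, let $w$ be admissible, and let $\lambda$ be large enough. Then, from any point of a door, with probability at least $1-\varepsilon$:

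- the process reaches the section $\{s=\ell'\}$ of that door's tube, at a time $\zeta$;
- at $t=\zeta$ and at all $t\in[\varepsilon,\zeta]$, it lies in the funnel or the tube, with $|u|<w/2$ and $|s/V-t|\le\varepsilon$.

*Proof.* Here "with high probability" means at least $1-\varepsilon/10$, uniformly in the starting point. We restart the clock at each stage.

**Capture.** Put $g=s-\varphi(u)$, and let $\vartheta$ be the exit time from $\{g>-h,\ s<h,\ |u|<a^+\}$. Before $\vartheta$, the drift is $V\mathbf n$ on $\{g\ge0\}$ and $\beta$ elsewhere. Let $A_t$ be the time spent in $\{g\ge0\}$. Since $g(X_0)=0$, Itô's formula gives

$$u_t=u_0+W_t^\perp+O(t),\qquad s_t=s_0+W_t^\parallel+O(t)+VA_t,\qquad g(X_t)\ge M_t-Ct.$$

Here $M$ is a martingale with $1\le d\langle M\rangle/dt\le2$, and the constants do not depend on $V$.

Choose $t_1\le\varepsilon/4$ so that, with high probability, all noise and $O(t)$ terms stay below $\min(h,a^+-a)/6$ until $t_1\wedge\vartheta$. On this event, an exit before $t_1$ must be through $\{s=h\}$, while $\vartheta>t_1$ forces $VA_{t_1}\le r+2h$. Write $M_t=\widetilde W_{\langle M\rangle_t}$ for a Brownian motion $\widetilde W$. On $\{\vartheta>t_1\}$,

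$$A_{t_1}\ge\tfrac12\,\mathrm{Leb}\{v\le t_1:\widetilde W_v>Cv\}.$$

The right side is almost surely positive, and its law does not depend on $V$. For large $V$, the process therefore reaches $\{s=h\}$ by time $t_1$ with high probability, and does so with $|u|\le a+(a^+-a)/3$.

**Centering.** In $F\cap\{s>0\}$ we have $s_t=h+Vt+W_t^\parallel$ and $du=-\lambda u\mathbf 1\{s\ge h\}dt+dW^\perp$. Solving this linear equation and integrating by parts gives

$$|u_t|\le|u_0|+2\sup_{v\le t}|W_v|. \tag{4}$$

Put $t_2=h/V$. For large $V$ we have $t_2\le\varepsilon/4$, and $\sup_{t\le t_2}|W_t|<\min(h,a^+-a)/4$ with high probability. The process then stays in the funnel, satisfies $s>h$ on $[t_2/2,t_2]$, and ends with $s>3h/2$. On that interval $u$ follows an Ornstein–Uhlenbeck equation of rate $\lambda$. So on this event $u_{t_2}\to0$ in probability as $\lambda\to\infty$.

**Transport.** Until the process leaves $\{h<s<\ell',\ |u|<w/2\}$, we have $s_t=s_0+Vt+M'_t$, where $M'$ is a martingale with $d\langle M'\rangle/dt\le4$. The probability of returning to $\{s=h\}$ is at most $e^{-Vh/4}$. By Doob's inequality, $3h+\sup_{t\le T+1}|M'_t|\le V\varepsilon/2$ with high probability when $V$ is large. These requirements fix $V_0$.

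For $q=|u|^2$, the generator $\mathcal L$ satisfies $\mathcal Lq=-2\lambda q+O(1)$. Hence

$$\mathcal L(q^2)\le-4\lambda q^2+C'q\le C'^2/(16\lambda).$$

By optional stopping, $|u|$ reaches $w/2$ before time $T+1$ with probability at most $16w^{-4}\big(q_0^2+C'^2(T+1)/(16\lambda)\big)$. This tends to zero in probability as $\lambda\to\infty$. The first two stages last at most $\varepsilon/2$, so the lemma follows. ∎

## 3 Main results

We use two assumptions. The first is in force throughout.

**Assumption 3.1 (Initial density).** The initial law $\mu$ has a Lebesgue density.

**Assumption 3.2 (Regular Markov target).** The Markov kernels $(K_t)_{t>0}$ satisfy $K_sK_t=K_{s+t}$. Each $K_t(x,\cdot)$ has a density, and $t\mapsto K_t(x,\cdot)$ is continuous in total variation on $(0,\infty)$.

Neither assumption asks for smoothness or moments. Assumption 3.2 places no restriction on the paths. It covers, for example, Brownian motion plus any independent Lévy process, and every model of the form (1).

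### 3.1 Universality in Wasserstein distance

**Theorem 3.3.** Let $d\ge2$ and $n\ge1$. For every kernel $\Pi$ from $\mathbb R^d$ to $(\mathbb R^d)^n$ and every $\varepsilon>0$, there is a network $b$ with $\mathsf W_\mu(b,\Pi)\le\varepsilon$. For $d=1$ this fails, even with time-dependent drifts.

*Proof.* The point at which Brownian motion leaves a small cell will select the whole future, and a wire will then carry it out. We prove the bound $O(\varepsilon)$, for $\varepsilon<0.1$.

**Selecting the future.** Finitely supported laws are dense for $\mathsf W$. As in Lemma 2.2, at a cost $O(\varepsilon)$ we may assume that $\Pi(x,\cdot)=\sum_yp_{iy}\delta_y$ on $B_i$. Here the sum is finite, and the cells have radii at most $\varepsilon/10$ and total mass at least $1-\varepsilon$. Take $\beta=0$. The exit time from a cell has mean at most $r_i^2$, so it exceeds $0.1$ with probability at most $\varepsilon$.

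Discarding further mass $\varepsilon$, assume that $X_0$ lies in a fixed compact subset of the interiors of the cells. The exit densities from these points are equicontinuous and bounded below. Cut each sphere into patches on which they vary by a factor of at most $1+\varepsilon$. Divide each patch in the proportions $p_{iy}$, and almost fill each part with doors labelled $y$. The process then leaves through a door labelled $y$ with probability at least $(1-O(\varepsilon))p_{iy}$.

**Drawing the wires.** A cell together with its funnels is star-shaped, and attaching an arc by one end keeps it contractible. The complement of finitely many disjoint sets of this kind is connected, also in the plane. For small $h$, this complement meets every ball of radius $\varepsilon$. We can therefore draw disjoint wires one at a time, outside the cells, so that a wire labelled $y=(y_1,\dots,y_n)$ passes within $\varepsilon$ of $y_1,\dots,y_n$ in this order.

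Let $\ell_0$ bound their lengths. Take $V\ge\max(V_0,10\ell_0)$, with $V_0$ from Lemma 2.3 for $T=n+1$. Near each $y_k$, replace a short piece of the wire by a rapidly oscillating one, adding length $3V/2$ for $k=1$ and length $V$ for $k>1$. The wires remain disjoint and have length at most $VT$. Moreover,

$$|\gamma(s)-y_k|\le2\varepsilon\quad\text{whenever}\quad|s/V-k|\le0.4.$$

Take $\ell'=V(n+0.4)$, an admissible $w\le\varepsilon$, and $\lambda$ large. By Lemma 2.3, with probability $1-O(\varepsilon)$ we have $|s(X_k)/V-k|\le0.2$ for all $k\le n$, and hence $|X_k-y_k|\le3\varepsilon$. Lemma 2.1 turns the drift into a network.

**The line.** Let $\mu$ be symmetric. Let $\Pi(x,\cdot)$ be uniform on $[-2,-1]$ for $x>0$, and uniform on $[1,2]$ otherwise. Solutions driven by the same noise remain ordered, so for $x>0$,

$$P_1^b(x,(0,\infty))+P_1^b(-x,(-\infty,0])\ge1.$$

Both $\mathsf W_\mu(b,\Pi)$ and $\mathsf T_\mu(P_1^b,\Pi)$ are therefore at least $1/2$. ∎

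### 3.2 Approximating jump processes in total variation

The laws just constructed live on thin tubes. To approximate a density in total variation, the process must instead fill the space at the observation time. It must do so in the same region from which it starts, and under the same drift.

**Theorem 3.4 (Main Theorem).** Let $d\ge3$ and let $(K_t)$ satisfy Assumption 3.2. For every $\varepsilon>0$ there is a network $b$ with

$$\mathsf T_\mu(P_1^b,K_1)\le\varepsilon.$$

Consequently, the kernels of model (1) and the time-one kernels of regular Markov targets have the same $\mathsf T_\mu$-closure.

*Proof.* We introduce three intermediate kernels, defined below, and bound each resulting term by $O(\varepsilon)$, for $\varepsilon<0.1$:

$$
\begin{aligned}
\mathsf T_\mu(K_1,P_1^b)\le{}&\underbrace{\mathsf T_\mu(K_1,K^{\rm Poi})}_{\text{(I) Poissonization}}+\underbrace{\mathsf T_\mu(K^{\rm Poi},K^{\rm cell})}_{\text{(II) discretization}}\\
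&+\underbrace{\mathsf T_\mu(K^{\rm cell},K^Z)}_{\text{(III) mixing}}+\underbrace{\mathsf T_\mu(K^Z,P_1^b)}_{\text{(IV) wiring}}.
\end{aligned}
$$

**Term (I): Poissonization error.** Put $S=K_{1/\Lambda}$ and $K^{\rm Poi}=\sum_ke^{-\Lambda}\frac{\Lambda^k}{k!}S^k$. This is an average of the kernels $K_t$ over times that concentrate at $1$ as $\Lambda\to\infty$. By continuity and dominated convergence, we can fix $\Lambda$ so that Term (I) and $e^{-\Lambda}$ are both at most $\varepsilon$.

**Term (II): discretization error.** Choose $k_0$ so that the Poisson mass above $k_0$ is at most $\varepsilon$. Apply Lemma 2.2 to $S$, with $\rho=k_0^{-1}\sum_{k<k_0}\mu S^k$ and accuracy $\varepsilon/k_0$. This gives a cell kernel $S'$ with matrix $R$. By (2), $\mathsf T_\mu(S^k,S'^k)\le\varepsilon$ for $k\le k_0$.

The complement of the cells has $\mu$-mass at most $\varepsilon$, and we ignore such starting points from now on. On the cells, $S'^k$ is the cell kernel of $R^k$ for $k\ge1$. Let $K^{\rm cell}$ be the cell kernel of $e^{\Lambda(R-I)}$. Then Term (II) is $O(\varepsilon)$, and the largest radius $r$ can still be made arbitrarily small.

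**Term (III): mixing error.** On the unit ball, use the drift $-\nabla[\Phi(|x|)]$, where $\Phi(v)=\kappa(v-1+\varepsilon/d)_+$. Start at the centre and stop at the boundary. The radial forward equation shows that the expected occupation density is proportional to

$$e^{-2\Phi(|x|)}\int_{|x|}^1e^{2\Phi(v)}v^{1-d}\,dv.$$

Let $I_\kappa$ be its value at $|x|=1-\varepsilon/d$. On the inner ball, it equals $I_\kappa$ plus an integrable function that does not depend on $\kappa$. On the outer shell, it is at most $I_\kappa$. Since $I_\kappa\to\infty$, we can fix $\kappa$ so that the normalized occupation law $G$ is within $2\varepsilon$ of uniform. Let $\theta$ be the mean exit time from the centre.

Transfer this drift to every cell by Brownian scaling, and call the result $\beta$. In $B_i$, the occupation law is the rescaled copy $G_i$ of $G$, and the mean exit time from the centre is $\theta r_i^2$.

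Let $Z$ follow $\beta$ until it reaches the boundary of its cell $B_i$, and then jump as follows.

- With probability $p_i=\Lambda\theta r_i^2$, it makes a *move*: it jumps to $z_j$, with $j$ drawn from the row $R_{i\cdot}$.
- Otherwise, it returns to $z_i$.

We implement this choice by dividing the sphere into bands with the appropriate areas and reading off the exit point. For an excursion from the centre, the exit point is uniform and independent of the exit time, so the choice has the stated law. Only the first excursion starts elsewhere. By averaging over rotations, we can orient the bands so that it ends in a move with $\mu$-probability at most $\max_ip_i$. Its mean duration is $O(r^2)$. Let $K^Z$ be the time-one kernel of $Z$.

After the first excursion, the destinations of successive moves form a Markov chain with matrix $R$. Given this chain, the waiting times between moves are independent geometric sums. If $f$ is the Laplace transform of the exit time from the unit ball, their Laplace transforms are

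$$\frac{p_if(r_i^2v)}{1-(1-p_i)f(r_i^2v)}\longrightarrow\frac{\Lambda}{\Lambda+v}\qquad(r\to0),$$

uniformly in $i$. So the move times converge in law to a Poisson process of rate $\Lambda$, conditionally on the chain and uniformly in it.

Put $\tau_0=\varepsilon/\Lambda$. For a start in $B_i$, the cell occupied at time $1-\tau_0$ then has a law within $\varepsilon+o(1)$ of row $i$ of $e^{\Lambda(R-I)}$, on average over $\mu$. A move during $[1-\tau_0,1]$ has probability at most $\varepsilon+o(1)$. In the absence of such a move, $Z$ agrees on that interval with the process that always returns to the centre of its current cell $B_j$.

That process is regenerative. Its cycle length has finite mean and, by Girsanov's theorem, a density. Such a process converges in total variation to its normalized occupation law (Asmussen, 2003, Chapter VI, Section 1). The convergence is uniform in the starting point, since the first exit time has uniformly bounded mean on the unit ball. The rescaled duration $\tau_0/r_j^2$ tends to infinity, so the law at time one is within $o(1)$ of $G_j$.

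Thus Term (III) is $O(\varepsilon)$ for small $r$. We now fix the cells.

**Term (IV): wiring error.** Choose $J$ so that $Z$ jumps more than $J$ times by time one with probability at most $\varepsilon$, and put $\varepsilon'=\varepsilon/J$. Exit laws are absolutely continuous on the spheres. We can therefore fill the bands with doors so that, with probability at least $1-\varepsilon$, the first $J$ exits all go through doors.

Each door has a destination $z_j$. Assign it its own radial segment of $B_j$, called its *spoke*, whose outer end lies outside all the enlarged caps. Take $h$ so small that the funnels miss the spokes.

Choose $\tau>0$ so that $Z$ jumps during $[1-\tau,1]$ with probability at most $\varepsilon$, and Brownian motion moves by $\min_ir_i/4$ within time $\tau$ with probability at most $\varepsilon'$. Then choose $\delta<\min(\tau/3,\min_ir_i/8)$ so that

$$\|\mathcal N(y,tI)-\mathcal N(z,\tau I)\|\le\varepsilon'\quad\text{if }|y-z|\le2\delta\text{ and }\tau-3\delta\le t\le\tau. \tag{5}$$

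Draw a wire from each door. It travels outside the cells, enters its destination cell along its spoke, and stops at distance $\delta$ from the centre. Since $d\ge3$, general position lets us make the wires disjoint. Set $\ell'=\ell-\delta$ and use the drift (3).

We claim that for every sufficiently small $w$, there are $V$ and $\lambda$ such that

$$\|P_\tau^b(x,\cdot)-\mathcal N(z_j,\tau I)\|=O(\varepsilon') \tag{6}$$

for every point $x$ of a door with destination $z_j$.

Given $w$, take $V$ large and then $\lambda$ large. By Lemma 2.3, the process reaches $\{s=\ell'\}$ within time $\delta$, with $|u|<w/2$. The remaining piece of wire is straight. By (4), if $V$ is large enough, the process crosses this piece inside the tube within time $2\delta/V\le\delta$. These steps fail with probability $O(\varepsilon')$.

It remains to check that the process gets away from the wire. Let $N$ be a closed ball around the end of the wire, of radius at most $\delta/2$, which meets no other spoke. For small $w$, it meets no other tube. Inside $N$, the coordinate $u$ is a Brownian motion. The coordinate $s-\ell$ is a Brownian motion plus a nondecreasing process that grows only when $s\le\ell$, so $|s_t-\ell|\le2\sup_{v\le t}|W_v|$.

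Hence there are $t_*\le\delta$ and $\delta'>0$, independent of $V$, $\lambda$ and small $w$, with the following property. With probability at least $1-\varepsilon'$, the process stays in $N$ for time $t_*$ and ends in

$$H=N\cap\{|u|\ge\delta'\}.$$

The compact set $H$ misses all spokes, and Brownian motion does not hit line segments when $d\ge3$. So the probability that Brownian motion started in $H$ comes within distance $w$ of a spoke by time $\tau$ decreases to zero as $w\to0$. It is upper semicontinuous in the starting point, so the convergence is uniform on $H$. Also, $\beta=0$ within distance $r_j/2$ of $z_j$. Except with probability $O(\varepsilon')$, the process is therefore a free Brownian motion for the remaining time. Now (5) gives (6).

Finally, we couple $X$ and $Z$. They have the same drift inside the cells and outside the tubes, so we run them together until they reach a door. A time $\tau$ later, both have laws within $O(\varepsilon')$ of $\mathcal N(z_j,\tau I)$. We couple them maximally at that time, and repeat using the strong Markov property. Then $X_1=Z_1$ unless one of the following occurs:

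- $Z$ jumps more than $J$ times, exits outside the doors, or jumps during $[1-\tau,1]$;
- in one of the at most $J$ windows of length $\tau$, either $Z$ jumps again or the coupling fails;
- outside these windows, $Z$ enters a tube.

The first two events have probability $O(\varepsilon+J\varepsilon')=O(\varepsilon)$. Outside the windows, the path of $Z$ consists of finitely many compact pieces. By Girsanov's theorem, these almost surely miss the spokes. The third event therefore adds a probability that tends to zero with $w$.

This bounds Term (IV), and Lemma 2.1 turns $b$ into a network. The statement about closures follows because every $(P_t^b)$ satisfies Assumption 3.2. ∎

### 3.3 The obstructions

In Theorem 3.3, the process hides in a set of small volume and uses it as a clock. The next result shows that accuracy in total variation rules this out for ergodic targets. The model is then constrained at the unobserved times too.

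**Proposition 3.5.** Suppose that $\mu K=\mu$, that $K(x,\cdot)\ll\mu$ for all $x$, and that $\int\|K^q(x,\cdot)-\mu\|\,\mu(dx)\to0$ as $q\to\infty$. Let $P^m=P^{b_m}$ satisfy $\mathsf T_\mu(P_1^m,K)\to0$, and take limits in $m$ along a fixed free ultrafilter.

For every bounded sequence $t=(t_m)$ of nonnegative times, the weak-$*$ limits $L_tf=\lim_mP^m_{t_m}f$ in $L^\infty(\mu)$ define a $\mu$-preserving Markov operator. On $L^2(\mu)$,

$$L_1=K,\qquad L_tK=KL_t,\qquad L_{s+t}K=L_sL_tK. \tag{7}$$

*Proof.* We first show that

$$\sup_{t\le T}\|\mu P_t^m-\mu\|\to0\quad\text{for every }T. \tag{8}$$

Fix $\delta<1/100$. By (2) and ergodicity, there is an integer $q\ge T$ such that $\int\|P_q^m(x,\cdot)-\mu\|\,\mu(dx)\le\delta^2$ for all large $m$. Drop the index $m$, and put

$$E=\{x:\|P_q(x,\cdot)-\mu\|\le\delta\},\qquad p(t)=\mu P_t(E).$$

Then $p(0)\ge1-\delta$ and $p(q)\ge1-2\delta$. Since $P_t$ and $P_q$ commute, $\|\mu P_t-\mu P_tP_q\|\le\delta^2$. Split $\mu P_t$ over $E$ and its complement before applying $P_q$. This gives a probability measure $\xi_t$ with

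$$\|\mu P_t-p(t)\mu-(1-p(t))\xi_t\|\le2\delta. \tag{9}$$

Apply $P_{q-t}$ and evaluate on $E$, to obtain $p(t)(1-p(q-t))\le4\delta$. The same holds with $t$ and $q-t$ exchanged. Since $v(1-v)\le v(1-v')+v'(1-v)$ on $[0,1]^2$, it follows that $p(t)(1-p(t))\le8\delta<1/4$.

The function $p$ is continuous and starts above $1/2$, so it stays above $1/2$. Thus $1-p(t)\le16\delta$, and (9) proves (8).

By (8), if the functions $g_m$ are uniformly bounded and tend to zero in $L^1(\mu)$, then so do $P^m_{t_m}g_m$. Hence $L_t$ is well defined on $L^\infty(\mu)$. It is positive, and it preserves constants and $\mu$-integrals. It therefore extends to a contraction of $L^2(\mu)$.

The density of $K$ can be approximated in $L^1(\mu\otimes\mu)$ by kernels of finite rank. So $K$ turns bounded weak-$*$ convergence into $L^1$ convergence. For bounded $f$, we obtain in $L^1(\mu)$

$$P^m_{t_m}Kf=P^m_{t_m}P_1^mf+o(1)=P_1^mP^m_{t_m}f+o(1)=KP^m_{t_m}f+o(1)\longrightarrow KL_tf.$$

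This proves $L_tK=KL_t$. Because this convergence is in norm, we may apply $P^m_{s_m}$ and pass to the limit again, which gives $L_{s+t}K=L_sL_tK$. The identity $L_1=K$ is immediate. ∎

**Theorem 3.6.**

(a) For every $d$, there is a linear Gaussian kernel $K$ such that $\inf_b\mathsf T_\mu(P_1^b,K)>0$ for $\mu=\mathcal N(0,I)$.

(b) For $d\le2$, there are $\mu$ and $(K_t)$ satisfying Assumptions 3.1 and 3.2 such that $\inf_b\mathsf T_\mu(P_1^b,K_1)>0$.

*Proof.* (a) Take $K(x,\cdot)=\mathcal N(Ax,I-A^2)$ with $A=\operatorname{diag}(-\frac12,\frac13,\dots,\frac13)$. Hermite polynomials diagonalize $K$. The eigenvalue $-\frac12$ is simple, with eigenfunction $f(x)=x_1$. If the infimum were zero, (7) would give $L_{1/2}f=cf$ for a real number $c$ with $c^2=-\frac12$.

(b) Subdivide each edge of the complete bipartite graph $\mathrm K_{3,3}$ into three edges. The resulting graph has 24 vertices. Let $Q$ be the generator of the walk that crosses each edge at rate $\eta$, where $\eta$ is a small absolute constant.

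Take 24 disjoint congruent cubes $A_i\subset\mathbb R^d$, with uniform laws $\nu_i$, and let $\mu$ be the average of the $\nu_i$. Define

$$K_t(x,\cdot)=\sum_j(e^{tQ})_{ij}\nu_j\quad\text{for }x\in A_i,$$

using $i=1$ outside the cubes. Suppose that $\mathsf T_\mu(P_1^m,K_1)\to0$.

**The process moves locally on the graph.** The range of $K_1$ consists of the functions that are constant on each cube. By (7), $L_t$ acts on this range as the stochastic matrix

$$N_t(i,j)=\lim_m\nu_iP^m_{t_m}(A_j),$$

with $N_{s+t}=N_sN_t$ and $N_2=e^{2Q}$.

Stochastic matrices have determinant at most one in absolute value, with equality only for permutation matrices. For sequences $0\le t\le2$, we thus have $|\det N_t|\ge e^{2\operatorname{tr}Q}$. If $\eta$ is small, compactness places every such $N_t$ within $1/10$ of a permutation matrix $\pi_t$, in the $\ell^\infty$ operator norm.

It follows that $\pi_{s+t}=\pi_s\pi_t$ when $s+t\le2$. Hence $\pi_t=(\pi_{t/24!})^{24!}=I$. In particular $N_{2-t}(j,j)\ge1/2$, and so $N_t(i,j)\le2(e^{2Q})_{ij}$.

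Let $D_i$ be the union of $A_i$ and the cubes adjacent to it in the graph. The walk makes at least two jumps by time two with probability at most $18\eta^2$. Choose $t_m$ to maximize $\nu_iP^m_t(D_i^c)$ over $t\le2$. We conclude that, for a set of indices $m$ in the ultrafilter,

$$\sup_{t\le2}\nu_iP_t^m(D_i^c)\le40\eta^2\quad\text{for all }i.$$

Fix a large such $m$ and drop it from the notation. By Markov's inequality, there are points $x_i\in A_i$ with

$$\int_0^2P_t(x_i,D_i^c)\,dt\le200\eta^2,\qquad\|P_1(x_i,\cdot)-K_1(x_i,\cdot)\|\le\eta^2. \tag{10}$$

**Its paths draw the graph.** For an edge $e$ of $\mathrm K_{3,3}$, let $D_e$ be the union of the $D_i$ over the four vertices on $e$. Define

$$\psi_e(x)=\int_0^1P_t(x,D_e)\,dt,\qquad O_e=\{\psi_e>1/2\}.$$

The sets $O_e$ are open. If $e$ and $e'$ share no endpoint, their distance in the subdivided graph is three. Then $D_e$ and $D_{e'}$ are disjoint, and hence so are $O_e$ and $O_{e'}$.

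Start the SDE at $x_i$, where $i$ lies on $e$. For $v\le1$, the Markov property gives

$$1-\psi_e(X_v)\le\mathbb E\Big[\int_0^2\mathbf 1\{X_t\notin D_e\}\,dt\ \Big|\ \mathcal F_v\Big].$$

By (10) and Doob's inequality, the path stays in $O_e$ throughout $[0,1]$ with probability at least $1-400\eta^2$. Since paths are continuous, $P_1(x_i,\cdot)$ gives at least this mass to the connected component of $O_e$ that contains $x_i$.

Let $i$ and $j$ be consecutive vertices on $e$. If $x_i$ and $x_j$ lay in different components, their kernels would be at distance at least $1-800\eta^2$. But both $K_1(x_i,\cdot)$ and $K_1(x_j,\cdot)$ dominate $(\eta/2)\nu_i$. By (10), the distance is at most $1-\eta/2+2\eta^2$. For $\eta<1/2000$, these bounds are incompatible.

The endpoints of every edge $e$ are therefore joined by a path in $O_e$. We have drawn $\mathrm K_{3,3}$ in $\mathbb R^d\subseteq\mathbb R^2$ so that edges without a common endpoint are disjoint. However, under every continuous map of $\mathrm K_{3,3}$ into the plane, the images of two such edges meet (van Kampen, 1933; Tutte, 1970). This contradiction proves (b). ∎

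### 3.4 Adding a time input

**Theorem 3.7.** Let $d\ge2$ and let $K$ be any kernel with densities. For every $\varepsilon>0$, there is a network $b(t,x)$ whose transition kernel from time zero to time one is within $\varepsilon$ of $K$ in $\mathsf T_\mu$.

*Proof.* By Lemma 2.2, we may take $K$ to be a cell kernel with matrix $R$. We first send the process close to a centre $z_j$, and then spread it over $B_j$ in a short time $\tau$.

For the second step we use the stochastic localization drift (Eldan, 2013; El Alaoui and Montanari, 2022). Let $\omega_j$ be the law of $(Y-z_j)/\tau$ for $Y\sim U_j$, and put

$$a_j(t,y)=\frac{\int v\,e^{\langle v,y-z_j\rangle-t|v|^2/2}\,\omega_j(dv)}{\int e^{\langle v,y-z_j\rangle-t|v|^2/2}\,\omega_j(dv)}.$$

This drift is bounded. By Bayes' rule and the innovation theorem, the solution started at $y$ has the law of $y+t\xi+W_t$. Here $\xi$ is independent of $W$, with law proportional to $e^{\langle v,y-z_j\rangle}\omega_j(dv)$.

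Up to time $\tau$, this path stays within $|y-z_j|+\sup_{t\le\tau}|W_t|$ of $B_j$. As $y\to z_j$, its terminal law tends in total variation to $U_j*\mathcal N(0,\tau I)$, which tends to $U_j$ as $\tau\to0$.

During $[1-\tau,1]$, use the drifts $a_j$, shifted in time, on disjoint neighbourhoods of the cells. Choose $\tau$ small and then $\delta\le\varepsilon$ small. Every point within $\delta$ of $z_j$ is then sent to a law within $\varepsilon$ of $U_j$.

During $[0,1-\tau]$, use Theorem 3.3 with observation step $1-\tau$ and accuracy $\delta^2$, for the target $\sum_jR_{ij}\delta_{z_j}$ on $B_i$. The total error is $O(\varepsilon)$, and Lemma 2.1 concludes. ∎

### 3.5 Interpreting the results

The table records whether every target in a given class can be approximated.

| Targets and distance | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Time series, Wasserstein | no | yes | yes |
| Regular Markov targets, total variation | no | no | yes |
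| Kernels with densities, total variation | no | no | no |
| Kernels with densities, total variation, with a time input | no | yes | yes |

- **The objective matters.** For $d\ge2$, the Gaussian autoregression of Theorem 3.6(a) can be fitted arbitrarily well in Wasserstein distance. By Pinsker's inequality, its excess log-loss is nevertheless bounded away from zero, whatever the size of the network.

- **The remaining constraint is divisibility in time.** If the kernel in Proposition 3.5 has dense range in $L^2(\mu)$, then (7) gives $K=(L_{1/k})^k$ for every $k$. So an approximable kernel of this kind has Markov roots of all orders.

- **A time input removes this constraint.** For $d\ge2$, neither latent coordinates nor conditioning on the starting point are needed to approximate a conditional density.

The results also limit what discrete data can say about the continuity of paths. The passage from approximation to non-testability is classical; see Romano (2004).

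**Corollary 3.8.** Observe $N$ independent trajectories $(X_0,\dots,X_n)$ with $X_0\sim\mu$. Let $\phi$ be a test of level $\alpha$ for the hypothesis that they follow (1) for some drift. The power of $\phi$ is at most $\alpha$ in each of the following cases:

1. $d\ge3$, and the alternative is any regular Markov target.
2. $d\ge2$, the null hypothesis allows time-dependent drifts, and the alternative is any Markov chain with a transition density.
3. $d\ge2$, the alternative is arbitrary, and $\phi$ is continuous at almost every sample under the alternative.

*Proof.* For the first case, apply Theorem 3.4 with initial law $n^{-1}\sum_{l<n}\mu K_1^l$. By (2), some null law of the whole dataset is within $Nn\varepsilon$ of the alternative in total variation. Let $\varepsilon\to0$.

For the second case, repeat the drift from Theorem 3.7 periodically, apply Lemma 2.1, and argue in the same way. For the third, Theorem 3.3 gives null laws that converge weakly to the alternative, so the expectations of $\phi$ converge. ∎

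In particular, the scalar criterion of Aït-Sahalia (2002) has no testable multivariate counterpart without further restrictions on the drift.

## 4 Conclusions and future work

We have determined the dimensions in which a time-homogeneous neural SDE with fixed additive noise is universal. Two dimensions are necessary and sufficient for arbitrary time series in Wasserstein distance. Three are necessary and sufficient for regular continuous-time Markov targets in total variation.

Our results are qualitative. They give no bound on the size of the network, and they do not say that training finds these drifts. Large drifts are unavoidable for targets outside the model: if the Lipschitz constants and the values $b(0)$ stay bounded, the Arzelà–Ascoli theorem shows that every limit is again of the form (1). The trade-off between the Lipschitz constant and the approximation error is a natural next question.

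Two questions remain in the plane. We have not described the total variation closure exactly, and we do not know whether the continuity condition in the third case of Corollary 3.8 can be dropped.
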